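\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Necessary and sufficient conditions for the convergence of an iterative algorithm for sparse and constrained recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the region of convergence of the explicit algorithm of Loris and Verhoeven for minimizing $\|Kx-y\|^2+2\lambda\|Ax\|_1$ subject to $Bx=b$. Their theorem requires $\|AA^T\|<1$, $\|\frac12K^TK+B^TB\|<1$ and a parameter $\alpha>\frac12$. We show that for $\alpha\ge\frac12$ the sharp conditions are $\|AA^T\|<\frac43$ and $\|\frac12K^TK+(\frac12+\frac1{4\alpha})B^TB\|<1$. For smaller $\alpha$ a third condition appears, which couples the three matrices. For every underdetermined pair $K,B$ and every $\alpha\ge\frac15$, the three conditions characterize convergence for all $A$ below a given norm. The number $\frac15$ cannot be replaced by $\frac3{16}$. Convergence holds for any convex penalty, and it is linear for the $\ell_1$-norm. The setting is finite-dimensional.
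\end{abstract}

\section{Introduction}

Many inverse problems have far fewer data than unknowns, and also carry an exact linear constraint. In magneto-encephalography, for example, a divergence-free current density is sought from a few hundred measurements. A sparsity promoting penalty then leads to the problem
\begin{equation}
\min_{Bx=b}\|Kx-y\|^2+2H(Ax),
\label{problem}
\end{equation}
where $H=\lambda\|\cdot\|_1$ or, more generally, $H$ is a proper lower semi-continuous convex function.

Loris and Verhoeven \cite{LV} gave an algorithm for (\ref{problem}) that needs no matrix inversion and no inner loop. It contains a parameter $\alpha$, the inverse of the step length for the Lagrange multiplier. Their main result \cite[Theorem 2]{LV} is convergence under the conditions
\begin{equation}
\|AA^T\|<1,\qquad \|\tfrac12K^TK+B^TB\|<1,\qquad \alpha>\tfrac12 .
\label{old}
\end{equation}
Step sizes are absorbed in the matrices, so these are step size restrictions.

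Larger steps have since been justified in special cases. For $B=0$, Li and Yan \cite{LY} obtained the sharp bound $\|AA^T\|<4/3$. For $A=\id$ and $K=0$, He, Ma and Yuan \cite{HMY} found the sharp bound on $B$ when $\alpha>1/2$ (see also \cite{BUG}), and Upadhyaya \cite{U} gave a sufficient condition when $\alpha\le1/2$. We know of no such result for general $K$, $A$ and $B$. Improvements of this kind cannot always be combined. Dai and Yan \cite{DY} showed that the conditions of \cite{LY} become insufficient for two related algorithms once a third function is present.

In this paper we treat the three matrices together. Let $a>0$ and suppose that $\|AA^T\|<a$. Our conditions are
\begin{gather}
a\le\tfrac43,\tag{C1}\label{C1}\\
\left\|\tfrac12K^TK+\left(\tfrac12+\tfrac1{4\alpha}\right)B^TB\right\|<1,\tag{C2}\label{C2}\\
\left(1-\tfrac1a\right)(B^TB)^2\preceq\alpha^2\,(K^TK+B^TB).\tag{C3}\label{C3}
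\end{gather}
In the first part of the paper we prove that they imply convergence whenever
\begin{equation}
\alpha\ge\tfrac15\qquad\text{or}\qquad a\ge\tfrac{100}{93}\approx1.075
\label{range}
\end{equation}
(Theorem~\ref{thconv}). For $\alpha\ge1/2$, condition (\ref{C3}) follows from the other two, so the two sharp constants of the special cases can be used simultaneously. For $\alpha<1/2$ they cannot, and (\ref{C3}) describes the trade-off.

In the second part we prove that each condition is necessary, already for the $\ell_1$-norm (Theorem~\ref{thnec}). This holds for every individual pair $K,B$ with $\ker K\cap\ker B\ne\{0\}$. We also show that (\ref{range}) is close to optimal: for $\alpha=3/16$ and $a\approx1.069$ the three conditions allow an orbit of period three (Theorem~\ref{thcycle}).

The proof in \cite{LV} shows that a weighted distance to the solution decreases at each step. We instead combine subgradient inequalities between all pairs of iterates. This is the multiplier method of O'Shea, Zames and Falb, and Willems and Brockett \cite{OS,ZF,WB}, which was applied to optimization algorithms in \cite{LRP}. The new ingredients are an explicit multiplier that reaches the boundary of the region, and a matrix inequality (Lemma~\ref{lemfreq}) that does not require $K^TK$ and $B^TB$ to commute.

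All spaces are finite-dimensional. Scalars are identified with multiples of the identity, $\preceq$ is the order of Hermitian matrices, and $\re X=(X+X^*)/2$. We write $H^*$ for the convex conjugate of $H$ and $\prox_{H^*}=(\id+\partial H^*)^{-1}$. For $H=\lambda\|\cdot\|_1$ this map is the projection on the $\ell_\infty$-ball of radius $\lambda$.

\section{Description of the iterative algorithm}

The variational equations of problem (\ref{problem}) are
\begin{equation}
K^T(Kx-y)+A^Tw-B^Tv=0,\qquad Ax\in\partial H^*(w),\qquad Bx=b.
\label{vareq}
\end{equation}
Let $\cZ$ be the set of their solutions $z=(x,w,v)$. By convexity, the first component of any $z\in\cZ$ solves (\ref{problem}). For the $\ell_1$-norm, $\cZ$ is non-empty as soon as $b\in\ran B$, because (\ref{problem}) is then equivalent to a feasible convex quadratic program that is bounded below.

For $\alpha>0$, the algorithm of \cite{LV} is
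\begin{equation}
\left\{
\begin{array}{lcl}
\bar v^{n+1}&=&v^n-(Bx^n-b)\\
\bar x^{n+1}&=&x^n+K^T(y-Kx^n)+B^T\bar v^{n+1}-A^Tw^n\\
w^{n+1}&=&\prox_{H^*}(w^n+A\bar x^{n+1})\\
x^{n+1}&=&x^n+K^T(y-Kx^n)+B^T\bar v^{n+1}-A^Tw^{n+1}\\
v^{n+1}&=&v^n-\frac1\alpha(Bx^{n+1}-b).
\end{array}\right.
\label{alg}
\end{equation}
The map $z^n\mapsto z^{n+1}$ is continuous, and its set of fixed points is $\cZ$.

For $B=0$ and $b=0$ this is the algorithm of \cite{LV11}, which is the one studied in \cite{LY}. For $A=\id$ and $K=0$ it is the linearized augmented Lagrangian method studied in \cite{HMY}. The latter is also a Chambolle--Pock iteration with step sizes $1$ and $1/\alpha$ and extrapolation parameter $\alpha$, so that \cite{BUG,U} apply to it.

We set
\[
C=K^TK+B^TB,\qquad S=\tfrac1\alpha B^TB,\qquad \cN=\ker C=\ker K\cap\ker B .
\]
Then (\ref{C2}) reads $S+2C\prec4$, and (\ref{C3}) reads $(1-1/a)S^2\preceq C$. Since $\alpha S\preceq C$, condition (\ref{C2}) gives $(1+2\alpha)S\prec4$ and hence
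\begin{equation}
\tfrac14\alpha(1+2\alpha)\,S^2\preceq C.
\label{auto}
\end{equation}
This explains why (\ref{C3}) is redundant for $\alpha\ge1/2$.

The predictors can be eliminated by means of $\bar x^n=x^n+A^T(w^n-w^{n-1})$. A sequence is generated by (\ref{alg}) if and only if, for all $n\ge1$,
\begin{equation}
\begin{aligned}
x^n&=x^{n-1}-Cx^{n-1}+B^Tv^{n-1}-A^Tw^n+K^Ty+B^Tb,\\
v^n&=v^{n-1}-\tfrac1\alpha(Bx^n-b),
\end{aligned}
\label{lin}
\end{equation}
and
\begin{equation}
g^n:=Ax^n-(1-AA^T)(w^n-w^{n-1})\in\partial H^*(w^n).
\label{nonlin}
\end{equation}
The linear relations will be described by the following functions of a complex variable $\zeta$:
\begin{equation}
d=1-\zeta,\qquad G=d+\zeta C+\frac\zeta dS,\qquad T=AG^{-1}A^T+d\,(1-AA^T).
\label{GT}
\end{equation}
On the unit circle we write $\zeta=e^{-2i\varphi}$, $\mu=\cos^2\varphi$, $\nu=\sin^2\varphi$, and
\[
V=S+dC,\qquad L=4\nu-S+(1-4\nu)C.
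\]
There one has $|d|^2=d+\bar d=4\nu$ and $d^2=-4\nu\zeta$. For $\zeta\ne1$ it follows that
\begin{equation}
G=\frac\zeta d(V-4\nu),\qquad (V-4\nu)^*=\zeta C-L,\qquad G^*=\frac C{\bar d}+\frac Ld .
\label{circle}
\end{equation}

\section{Proof of convergence}

To a sequence $(x_n)$ we associate the formal series $\mathbf x=\sum_{n\ge1}x_n\zeta^n$. We write $\|\mathbf x\|_p$ for the $\ell_p$-norm of the sequence $(\|x_n\|)_{n\ge1}$. A rational matrix function with real coefficients is called \emph{stable} if it has no pole in $|\zeta|\le1$. Its Taylor coefficients are then summable, so multiplication by it is bounded for every $\|\cdot\|_p$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on $\cN$ and on $\ker B^T$.

\begin{lemma}\label{lemlin}
Assume (\ref{C2}). Then $G^{-1}=\Pi/d+R_1$ with $R_1$ stable. Moreover there are stable $R_2,R_3,R_4$ such that every solution of
\[
x_n=x_{n-1}-Cx_{n-1}+B^Tv_{n-1}-p_n,\qquad v_n=v_{n-1}-\tfrac1\alpha Bx_n\qquad(n\ge1)
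\]
satisfies
\begin{equation}
\mathbf x=-G^{-1}\mathbf p+\frac\zeta d\Pi x_0+R_3\binom{x_0}{v_0},\qquad
\mathbf v=R_2\mathbf p+\frac\zeta d\Pi'v_0+R_4\binom{x_0}{v_0}.
\label{repr}
\end{equation}
\end{lemma}
\begin{proof}
The recurrence splits into $\Pi x_n=\Pi x_{n-1}-\Pi p_n$, $\Pi'v_n=\Pi'v_0$, and a recurrence on $\cN^\perp\times\ran B$. We show that every eigenvalue $\xi$ of the last one has $|\xi|<1$. Let $(x,v)$ be an eigenvector.

If $\xi=1$, then $Bx=0$ and $Cx=B^Tv$. Hence $x^*Cx=0$, so $x=0$ and then $v=0$, which is impossible. Thus $\xi\ne1$. From $(\xi-1)v=-\xi Bx/\alpha$ we get $x\ne0$, say $\|x\|=1$, and
\[
(\xi-1)^2+(\xi-1)c_0+\xi s_0=0,\qquad c_0=x^*Cx>0,\quad s_0=x^*Sx\ge0 .
\]
A non-real root has $|\xi|^2=1-c_0<1$. There is no root $\xi>1$. There is no root $\xi\le-1$ either, since for such $\xi$
\[
(1-\xi)c_0-\xi s_0\le\tfrac14(1-\xi)^2(2c_0+s_0)<(1-\xi)^2.
\]

Solving the three recurrences gives (\ref{repr}), with a coefficient of $\mathbf p$ in $\mathbf x$ of the form $-(\Pi/d+R_1)$. For zero initial data, elimination of $\mathbf v$ gives $G\mathbf x=-\mathbf p$. This identifies the coefficient as $-G^{-1}$.
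\end{proof}

We now define the multiplier. Fix $\kappa\in[\frac7{100},\frac14]$, and define $\theta\in[\frac15,\frac12]$ and $r\in[0,\frac37]$ by
\[
4\kappa=\theta(1+2\theta),\qquad r=\frac{1-2\theta}{1+2\theta}.
\]
Then $1-r=2\theta(1+r)=4\kappa(1+r)^2$. We set
\begin{equation}
M(\zeta)=\frac{(1-\kappa)(1+r\zeta)}{1-\kappa(1+\zeta)(1+r\zeta)}=\frac{1+r\zeta}{1-q_1\zeta-q_2\zeta^2},
\label{Mdef}
\end{equation}
where
\[
q_1=\frac{1-r^2}{3+9r+4r^2},\qquad q_2=\frac{r(1-r)}{3+9r+4r^2}.
\]
We have $0<q_1\le1/(3+9r)$ and $0\le q_2\le rq_1$. Therefore $q_1+q_2<1$, so $M$ is stable and $M(1)>0$.

\begin{lemma}\label{lemconvex}
There is a $\rho\in(0,1)$, depending only on $\kappa$, with the following property. Let $h$ be convex with $h\ge h(0)=0$, and let $g_n\in\partial h(w_n)$ for $n\ge1$. Put $\mathbf u=(1-\rho\zeta)\mathbf w$ and $\mathbf f=(1-\rho\zeta)M\mathbf g$. Then
\[
\sum_{n=1}^N\langle f_n,u_n\rangle\ge0\qquad\text{for all }N\ge1.
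\]
\end{lemma}
\begin{proof}
The Taylor coefficients of $M$ are $M_0=1$, $M_1=r+q_1$ and $M_k=q_1M_{k-1}+q_2M_{k-2}$ for $k\ge2$. They are positive. We put $M_k=0$ for $k<0$. Substitution gives
\[
M_0-2M_1+M_2=\frac{4\,(1+6r+2r^2-31r^3-33r^4-9r^5)}{(3+9r+4r^2)^2}.
\]
The polynomial in parentheses in the numerator equals $4288/7^5$ at $r=3/7$, and its quotient by $r^3$ decreases for $r>0$. It is therefore positive on $[0,3/7]$. Next,
\[
M_1\ge rq_1(3+9r)+q_1\ge9rq_1\ge9q_2 ,
\]
so $M_2\le(\frac13+\frac19)M_1$ and $M_1-2M_2+M_3>0$.

Define
\[
\beta_k=M_k-\rho M_{k-1},\qquad
\gamma_k=\beta_k-\rho\beta_{k+1}=(1+\rho^2)M_k-\rho(M_{k-1}+M_{k+1}).
\]
By the two strict inequalities above, we can choose $\rho\in(0,1)$ so close to $1$ that $\gamma_1,\gamma_2\le0$. For $k\ge3$ one has $\gamma_k=q_1\gamma_{k-1}+q_2\gamma_{k-2}$. Also $\gamma_{-1}=-\rho$, and $\gamma_k=0$ for $k\le-2$. Thus $\gamma_k\le0$ for all $k\ne0$. From $\beta_k=\sum_{l\ge0}\rho^l\gamma_{k+l}$ we obtain
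\[
\beta_k\le0\quad(k\ge1),\qquad \beta_k\ge\sum_{l\ge k}\gamma_l\quad(k\ge0).
\]

The sum in the statement equals $\sum_{i,j=1}^N\Gamma_{ij}\langle g_i,w_j\rangle$, where $\Gamma_{ij}=\gamma_{j-i}$ for $j<N$ and $\Gamma_{iN}=\beta_{N-i}$. The off-diagonal entries of $\Gamma$ are non-positive. Every row sum, and each of the first $N-1$ column sums, is at least $\sum_k\gamma_k=(1-\rho)^2M(1)>0$. The last column sum is at least $\sum_k\beta_k=(1-\rho)M(1)>0$.

We finish with the classical argument for such matrices (compare \cite{WB}). By convexity, $\langle g_i,w_i\rangle\ge h(w_i)$ and $\langle g_i,w_i-w_j\rangle\ge h(w_i)-h(w_j)$. Hence
\begin{align*}
\sum_{i,j}\Gamma_{ij}\langle g_i,w_j\rangle
&=\sum_i\Big(\sum_j\Gamma_{ij}\Big)\langle g_i,w_i\rangle-\sum_{i\ne j}\Gamma_{ij}\langle g_i,w_i-w_j\rangle\\
&\ge\sum_j\Big(\sum_i\Gamma_{ij}\Big)h(w_j)\ge0.\qedhere
\end{align*}
\end{proof}

The next lemma is the main step.

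\begin{lemma}\label{lemfreq}
If $S+2C\prec4$ and $\kappa S^2\preceq C$, then there is an $\epsilon>0$ such that
\[
\re(Md)\ge\epsilon|d|^2\qquad\text{and}\qquad\re\big(M\,(G^{-1}-\kappa d)\big)\succeq0
\]
for all $\zeta\ne1$ with $|\zeta|=1$.
\end{lemma}
\begin{proof}
By complex conjugation and continuity we may assume $0<\varphi<\pi/2$.

\emph{Step 1: reduction.} On the unit circle $M$ is the product of a continuous positive function and
\[
\tilde M=\frac{1+r\zeta-\kappa|1+r\zeta|^2(1+\bar\zeta)}{2(1+r)}.
\]
We have $2\re(1/d)=1$, $2\re(\zeta/d)=-1$, $2\re(\bar\zeta/d)=4\mu-1$ and $|1+r\zeta|^2=(1+r)^2-4r\nu$. Therefore
\begin{align*}
m&:=2\re(\tilde M/\bar d)=\frac{1-r+4r\mu}{2(1+r)}=(1-\theta)\mu+\theta\nu,\\
m'&:=2\re(\tilde M/d)=\frac{1-r-4\kappa\mu|1+r\zeta|^2}{2(1+r)}=4\kappa\nu m+(1-4\kappa)\theta\nu .
\end{align*}
The first claim follows from $2\re(\tilde Md)=m|d|^2\ge\theta|d|^2$.

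By (\ref{circle}), the second claim is equivalent to $\Psi\succeq0$, where
\[
\Psi=2\,G^*\re\big(\tilde M(G^{-1}-\kappa d)\big)\,G=mC+m'L-4\kappa\nu m\,G^*G .
\]
Again by (\ref{circle}), $4\nu G^*G=V^*V+4\nu(L-S-C)$. With $E=S+2C$ this gives
\begin{equation}
\begin{aligned}
\Psi&=m\big(C+4\kappa\nu(S+C)-\kappa V^*V\big)+(1-4\kappa)\theta\nu L\\
&=m\Phi+(1-4\kappa)\nu\Lambda,
\end{aligned}
\label{split}
\end{equation}
where
\[
\Phi=\mu C+4\kappa\nu E-\kappa V^*V,\qquad
\Lambda=mC+\theta L=\mu(C-\theta S)+\theta\nu(4-E).
\]
We will bound $\Phi$ and $\Lambda$ from below by functions of $S$ alone. Put
\[
D=C-\kappa S^2,\qquad Y=2-\tfrac12S-\kappa S^2,\qquad Q=2\kappa S.
\]
As $4-E=2(Y-D)$, the hypotheses say that $0\preceq D\prec Y$. Furthermore
\begin{equation}
4\kappa Y=(2\theta-Q)(1+2\theta+Q),\qquad 4\kappa(\theta S-\kappa S^2)=Q(2\theta-Q).
\label{factor}
\end{equation}
In particular the eigenvalues of $Q$ lie in $[0,2\theta)$.

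\emph{Step 2: a lower bound for $\Phi$.} For complex vectors write $\langle x,x'\rangle=\re(x^*x')$ and $\|x\|_Y^2=\langle x,Yx\rangle$. Since $V=e^{-i\varphi}(\sqrt\mu\,S+i\sqrt\nu\,E)$ and $\langle Qx,ix\rangle=0$, we have
\[
\langle x,\Phi x\rangle=\mu\langle x,Dx\rangle+\kappa\nu\langle Ex,(4-E)x\rangle+\sqrt{\mu\nu}\,\langle Qx,i(4-E)x\rangle .
\]
Decompose $x=\chi+\eta$ with $\chi=Y^{-1}Dx$. Then
\[
Dx=Y\chi,\qquad(4-E)x=2Y\eta,\qquad Ex=S(1+Q)\eta+4\chi .
\]
Moreover $\langle Y\chi,\eta\rangle=\langle x,(D-DY^{-1}D)x\rangle\ge0$, because $0\preceq D\prec Y$. As $Q$ and $Y$ commute, substitution yields
\[
\langle x,\Phi x\rangle=\|\sqrt\mu\,\chi+i\sqrt\nu\,Q\eta\|_Y^2+\nu\langle\eta,QY\eta\rangle+(\mu+8\kappa\nu)\langle Y\chi,\eta\rangle .
\]
We drop the last term and use an orthonormal eigenbasis of $S$. In a coordinate $j$ where $Q$ has the eigenvalue $t>0$,
\[
\sqrt\mu\,x_j=(\sqrt\mu\,\chi_j+i\sqrt\nu\,t\eta_j)+(\sqrt\mu-i\sqrt\nu\,t)\eta_j ,
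\]
and the Cauchy--Schwarz inequality gives
\[
\mu|x_j|^2\le\Big(1+\frac{\mu+\nu t^2}{\nu t}\Big)\Big(|\sqrt\mu\,\chi_j+i\sqrt\nu\,t\eta_j|^2+\nu t|\eta_j|^2\Big).
\]
Coordinates with $t=0$ contribute a non-negative amount. Consequently
\[
\Phi\succeq YF_1(Q),\qquad F_1(t)=\frac{\mu\nu t}{\mu+t(1+t)\nu}.
\]

\emph{Step 3: a lower bound for $\Lambda$.} We have
\[
\Lambda=\mu D+2\theta\nu(Y-D)-\mu(\theta S-\kappa S^2).
\]
The sum of the first two terms is at least $\min(\mu,2\theta\nu)Y$. By (\ref{factor}),
\[
\Lambda\succeq YF_2(Q),\qquad F_2(t)=\min(\mu,t\nu)-\frac{\mu t}{1+t}.
\]

\emph{Step 4: conclusion.} By (\ref{split}) it remains to check that
\[
mF_1(t)+(1-4\kappa)\nu F_2(t)\ge0\qquad(t\ge0).
\]
If $(1+t)\nu\ge\mu$, then $F_2(t)\ge0$ and this is clear. Otherwise $F_1(t)\ge\nu t/(1+t)$. The inequality then follows from $F_2(t)\ge-\mu t/(1+t)$ and $m\ge(1-\theta)\mu\ge(1-4\kappa)\mu$.
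\end{proof}

\begin{lemma}\label{lemest}
Assume $S+2C\prec4$, $\kappa S^2\preceq C$ and $(1-\kappa)\|AA^T\|<1$. There is a constant $c$, depending only on $K,A,B,\alpha,\kappa$, such that every sequence generated by (\ref{alg}) satisfies
\begin{align}
\sup_{n\ge0}\|z^n-\hat z\|&\le c\,\|z^0-\hat z\|,\label{stab}\\
\min_{0\le n<N}\|z^{n+1}-z^n\|&\le c\,N^{-1/4}\|z^0-\hat z\|\label{reg}
\end{align}
for all $\hat z\in\cZ$ and $N\ge1$.
\end{lemma}
\begin{proof}
Put $z_n=(x_n,w_n,v_n)=z^n-\hat z$ and $g_n=g^n-A\hat x$. By (\ref{vareq}) and (\ref{nonlin}), Lemma~\ref{lemconvex} applies with
\[
h(w)=H^*(\hat w+w)-H^*(\hat w)-\langle A\hat x,w\rangle .
\]
By (\ref{lin}), Lemma~\ref{lemlin} applies with $p_n=A^Tw_n$. Below, $c$ may change from line to line, and $\mathbf e$ denotes any series with $\|\mathbf e\|_1\le c\|z_0\|$. Inserting (\ref{repr}) in (\ref{nonlin}) gives
\begin{equation}
\mathbf g=-T\mathbf w+\frac\zeta dA\Pi x_0+\mathbf e.
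\label{gseries}
\end{equation}

The only possible pole of $MT$ in the closed unit disc is $\zeta=1$. By Lemma~\ref{lemlin},
\[
MT=M(1)\Big(\frac1d-\frac12\Big)A\Pi A^T+\Theta
\]
with $\Theta$ stable. On the unit circle $\re(1/d)=1/2$, so $\re\Theta=\re(MT)$ for $\zeta\neq1$. Now
\[
T=A(G^{-1}-\kappa d)A^T+d\,\big(1-(1-\kappa)AA^T\big),
\]
and the last matrix in parentheses is positive definite. Lemma~\ref{lemfreq} therefore gives $\re\Theta\succeq\epsilon'|d|^2$ on the unit circle, for some $\epsilon'>0$.

Let $\mathbf u,\mathbf f$ be as in Lemma~\ref{lemconvex}, with $u_0=0$. The first $N$ coefficients of $\Theta\mathbf u$ depend only on $u_1,\dots,u_N$. Parseval's identity for the polynomial $\sum_{n\le N}u_n\zeta^n$ thus gives
\begin{equation}
\sum_{n=1}^N\langle(\Theta\mathbf u)_n,u_n\rangle\ge\epsilon'\Big(\|u_N\|^2+\sum_{n=1}^N\|u_n-u_{n-1}\|^2\Big).
\label{parseval}
\end{equation}
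Set $U_n=\Pi A^T(u_1+\dots+u_n)$ and $U_0=0$. Multiplying (\ref{gseries}) by $(1-\rho\zeta)M$, we find
\[
f_n=-(\Theta\mathbf u)_n-\tfrac12M(1)A(U_n+U_{n-1})+(1-\rho)M(1)A\Pi x_0+e_n .
\]
Take the inner product with $u_n$ and sum over $n\le N$. Note that $\langle A(U_n+U_{n-1}),u_n\rangle=\|U_n\|^2-\|U_{n-1}\|^2$. Lemma~\ref{lemconvex} and (\ref{parseval}) then yield
\[
\|U_N\|^2+\|u_N\|^2+\sum_{n=1}^N\|u_n-u_{n-1}\|^2\le c\,\|z_0\|\,\max_{n\le N}\big(\|U_n\|+\|u_n\|\big).
\]
Using this inequality at an index where the maximum is attained shows that the maximum is at most $c\|z_0\|$. Hence $\|\mathbf u\|_\infty$, $\|\mathbf U\|_\infty$ and $\|d\,\mathbf u\|_2$ are at most $c\|z_0\|$. Since $1/(1-\rho\zeta)$ is stable,
\[
\|\mathbf w\|_\infty+\|\Pi A^T\mathbf w/d\|_\infty+\|d\,\mathbf w\|_2\le c\,\|z_0\|.
\]
By (\ref{repr}) and $G^{-1}=\Pi/d+R_1$, it follows that $\|\mathbf z\|_\infty+\|d^2\mathbf z\|_2\le c\|z_0\|$. This proves (\ref{stab}).

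Finally, summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{n=0}^{N-1}\|z_{n+1}-z_n\|^2={}&\langle z_N,z_N-z_{N-1}\rangle-\langle z_0,z_1-z_0\rangle\\
&-\sum_{n=1}^{N-1}\langle z_n,z_{n+1}-2z_n+z_{n-1}\rangle\le c\sqrt N\,\|z_0\|^2,
\end{align*}
which proves (\ref{reg}).
\end{proof}

\begin{theorem}\label{thconv}
Let $\alpha,a>0$ satisfy (\ref{range}), and assume (\ref{C1})--(\ref{C3}), $\|AA^T\|<a$ and $\cZ\ne\emptyset$. Then, from any starting point, the sequence (\ref{alg}) converges to some $z^\dagger=(x^\dagger,w^\dagger,v^\dagger)\in\cZ$, and $x^\dagger$ solves (\ref{problem}). In particular, for $\cZ\ne\emptyset$ this holds whenever
\[
\alpha\ge\tfrac12,\qquad\|AA^T\|<\tfrac43,\qquad\left\|\tfrac12K^TK+\left(\tfrac12+\tfrac1{4\alpha}\right)B^TB\right\|<1 .
\]
If the graph of $\partial H$ is a finite union of polyhedra, as it is for $H=\lambda\|\cdot\|_1$, then $\|z^n-z^\dagger\|=O(q^n)$ for some $q<1$.
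\end{theorem}
\begin{proof}
Take $\kappa=\max(1-1/a,\,7/100)$. Then $\kappa\le1/4$ by (\ref{C1}), and $(1-\kappa)\|AA^T\|<1$. If $a\ge100/93$, the inequality $\kappa S^2\preceq C$ is (\ref{C3}). Otherwise $\kappa=7/100$ and $\alpha\ge1/5$, and it follows from (\ref{auto}). So Lemma~\ref{lemest} applies.

By (\ref{stab}) and (\ref{reg}) there are indices $n_j$ such that $z^{n_j+1}-z^{n_j}\to0$ and $z^{n_j}$ tends to a limit $z^\dagger$. By continuity $z^\dagger\in\cZ$. Applying (\ref{stab}) with starting point $z^{n_j}$ gives
\[
\sup_{n\ge n_j}\|z^n-z^\dagger\|\le c\,\|z^{n_j}-z^\dagger\|\to0 .
\]
The whole sequence therefore converges. The special case in the statement follows from (\ref{auto}) with $a=4/3$.

For the rate we use a standard error bound. Robinson's theorem \cite{R} states that a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz continuous at every point. We apply it at $0$ to the inverse of the map $z^n\mapsto z^{n+1}-z^n$. It gives a constant $c'$ with $\dist(z^n,\cZ)\le c'\|z^{n+1}-z^n\|$ for all large $n$.

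Let $k$ be large. Apply (\ref{reg}) starting from $z^k$, then the error bound at the minimizing index, and then (\ref{stab}) starting from that index. The result is
\[
\dist(z^{k+N},\cZ)\le c^2c'N^{-1/4}\dist(z^k,\cZ).
\]
For a suitable fixed $N$ the factor is at most $1/2$. Since (\ref{stab}) also gives $\|z^k-z^\dagger\|\le(1+c)\dist(z^k,\cZ)$, the convergence is linear.
\end{proof}

\section{Proof of necessity}

In this section $A$ has a single row and $H=\lambda|\cdot|$ with any $\lambda>0$. Thus $\partial H^*(w)$ contains $0$ for $|w|\le\lambda$, and it equals $[0,\infty)$ at $w=\lambda$ and $(-\infty,0]$ at $w=-\lambda$.

If $|\zeta|=1$, $\zeta\ne1$ and $G(\zeta)$ is invertible, then
\begin{equation}
\begin{gathered}
w^n=\lambda\re\zeta^{-n},\qquad x^n=-\lambda\re\big(\zeta^{-n}G^{-1}A^T\big),\\
v^n=\frac\lambda\alpha\re\Big(\frac{\zeta^{-n}}dBG^{-1}A^T\Big)
\end{gathered}
\label{wave}
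\end{equation}
solves (\ref{lin}) with $y=0$ and $b=0$. Here real parts are taken entrywise. For this sequence $g^n=-\lambda\re(\zeta^{-n}T)$. If $T(\zeta)=0$, then (\ref{nonlin}) also holds, and (\ref{wave}) is an orbit of the algorithm along which $x^n$ does not converge.

\begin{theorem}\label{thnec}
Let $\alpha,a>0$ and $\ker K\cap\ker B\ne\{0\}$. If one of (\ref{C1})--(\ref{C3}) fails, there is a one-row matrix $A$ with $\|AA^T\|<a$ such that (\ref{alg}), with $H=\lambda|\cdot|$, $y=0$ and $b=0$, has an orbit along which $x^n$ does not converge.

Consequently, under (\ref{range}), conditions (\ref{C1})--(\ref{C3}) hold if and only if the algorithm with the $\ell_1$-penalty converges for all $A$ with $\|AA^T\|<a$, all $y$, all $b\in\ran B$ and all starting points.
\end{theorem}
\begin{proof}
Suppose that (\ref{C2}) fails. The symmetric matrix $(\xi-1)^2+(\xi-1)C+\xi S$ is positive definite for large negative $\xi$, but not for $\xi=-1$. It therefore has a null vector $x\ne0$ for some $\xi\le-1$. For $A=0$ we obtain the orbit
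\[
x^n=\xi^nx,\qquad w^n=0,\qquad v^n=-\frac{\xi^{n+1}}{\alpha(\xi-1)}Bx .
\]

From now on assume (\ref{C2}), and fix a unit vector $e\in\cN$. If (\ref{C1}) fails, take $A=\sqrt{4/3}\,e^T$. Since $Ge=de$, we find $T(-1)=\frac43\cdot\frac12+2(1-\frac43)=0$.

It remains to treat the case where only (\ref{C3}) fails. Put $\kappa=1-1/a$, so that $0<\kappa\le1/4$. There is a real $x\in\cN^\perp$ with $\|Sx\|=1$ and $x^TCx<\kappa$. Set $e'=Sx\in\cN^\perp$. We may assume that $x$ minimizes $x^TCx$ among the solutions of $Sx=e'$ in $\cN^\perp$. Then $Cx=Sx'$ for some $x'\in\cN^\perp$.

For small $\varphi>0$ let $x_\varphi=(V-4\nu)^{-1}e'$. We have
\[
(V-4\nu)(x-dx')=e'+O(|d|^2),
\]
with remainder in the complexification of $\cN^\perp$. On that space $(V-4\nu)^{-1}=\zeta R_1/d=O(1/|d|)$, by (\ref{circle}) and Lemma~\ref{lemlin}. Hence $x_\varphi\to x$ as $\varphi\to0$. Since $S\prec4$, we have $x^TSx\ge\frac14\|Sx\|^2\ge\kappa>x^TCx$. As $L\to C-S$, we can fix $\varphi$ so small that
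\[
x_\varphi^*Lx_\varphi<0,\qquad x_\varphi^*Cx_\varphi<\kappa .
\]
Define $\delta\in(0,1)$ and $\kappa'\in[0,\kappa)$ by
\[
\frac\delta{1-\delta}=-4\nu\,x_\varphi^*Lx_\varphi,\qquad\kappa'=(1-\delta)\,x_\varphi^*Cx_\varphi,
\]
and take
\[
A=(1-\kappa')^{-1/2}\big(\sqrt\delta\,e+\sqrt{1-\delta}\,e'\big)^T .
\]
Then $\|AA^T\|=1/(1-\kappa')<a$. By (\ref{circle}), $e'^Tx_\varphi=x_\varphi^*(\zeta C-L)x_\varphi$. As $G$ leaves $\cN$ and $\cN^\perp$ invariant,
\[
(1-\kappa')\frac\zeta d\,T=-\frac\delta{4\nu}+(1-\delta)\,x_\varphi^*(\zeta C-L)x_\varphi-\kappa'\zeta=0 .
\]
So $T(\zeta)=0$, which proves the first assertion. The second follows by combining it with Theorem~\ref{thconv}.
\end{proof}

The orbits above never use the non-linearity of the projection. The next one does. Periodic orbits are a familiar obstruction to the multiplier method; see for instance \cite{SC}.

\begin{theorem}\label{thcycle}
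Let $\alpha=3/16$ and $a=512/479\approx1.069$. There is a one-dimensional problem with $\ell_1$-penalty that satisfies (\ref{C1})--(\ref{C3}) and $\|AA^T\|<a$, and for which (\ref{alg}) has an orbit of period three.
\end{theorem}
\begin{proof}
Take $K=0$ and $A^2=16/15<a$. Condition (\ref{C2}) means $B^2<6/11$. It implies (\ref{C3}) by (\ref{auto}), since $1-1/a=33/512=\alpha(1+2\alpha)/4$.

Let $\zeta=e^{-2\pi i/3}$. At the limiting value $B^2=6/11$, formula (\ref{GT}) gives
\[
G^{-1}=\frac{11}{182}\big(-15+17\sqrt3\,i\big),\qquad T=\frac{A^2}{2912}\big(-2913+2901\sqrt3\,i\big).
\]
The numbers $t_n=-\re(\zeta^{-n}T)$, for $n=0,1,2$, are $A^2/2912$ times $2913$, $2895$ and $-5808$. By continuity we can fix $B^2$ slightly below $6/11$ so that still $t_0>\max(t_1,t_2)$.

Add $4/3$ times the sequence (\ref{wave}) to the constant solution $w=-\lambda/3$, $x=b/B$, $v=Aw/B$ of (\ref{lin}). The sum solves (\ref{lin}) and has period three. For $n\equiv0,1,2\pmod 3$ it has $w^n=\lambda,-\lambda,-\lambda$ and $g^n=Ab/B+\frac43\lambda t_n$. Choose $b$ so that $Ab/B=-\frac43\lambda t_0$. Then $g^n=0$ when $w^n=\lambda$, and $g^n<0$ when $w^n=-\lambda$. Hence (\ref{nonlin}) holds.
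\end{proof}

\section{Discussion}

\begin{itemize}
\item
The version of (\ref{alg}) with step sizes $\tau_1,\tau_2,\tau_3$ in \cite[Section 4]{LV} is obtained by replacing $K,A,B$ with $\sqrt{\tau_1}K,\sqrt{\tau_2}A,\sqrt{\tau_3}B$ and rescaling the data, the penalty and the dual variables. For $\alpha\ge1/2$ it converges if
\[
\tau_2\|AA^T\|<\tfrac43,\qquad\left\|\tfrac{\tau_1}2K^TK+\tau_3\left(\tfrac12+\tfrac1{4\alpha}\right)B^TB\right\|<1 .
\]
At $\alpha=1$, both $\tau_2$ and $\tau_3$ may be one third larger than (\ref{old}) allows, with $\tau_1$ unchanged.

\item
For $K=0$, condition (\ref{C3}) reads $(1-1/a)\|B\|^2\le\alpha^2$. At $\alpha=1/4$, for example, (\ref{C2}) allows $\|B\|^2<2/3$, but the full range $\|AA^T\|<4/3$ requires $\|B\|^2\le1/4$. The data term has opposite effects in the two conditions: it tightens (\ref{C2}) and relaxes (\ref{C3}).

\item
For $A=\id$, $K=0$ and $\alpha\le1/2$, the condition of \cite{U} is
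\[
\|B\|^2<\frac{4\alpha^2(2-\alpha)}{1-2\alpha+9\alpha^2-4\alpha^3}.
\]
Theorem~\ref{thconv} with $a=100/93$ allows $\|B\|^2<\min\big(\frac{4\alpha}{1+2\alpha},\frac{100}7\alpha^2\big)$. At $\alpha=1/5$ the two bounds are about $0.31$ and $0.57$. On the other hand, \cite{BUG,U} work in Hilbert spaces and allow a general convex function in place of the constraint, and \cite{LY} allows a non-quadratic data term. Those settings are not treated here.

\item
Theorem~\ref{thnec} concerns the class of all $A$ below a given norm. A particular $A$ may allow larger steps.

\item
We have not determined the exact region when both $\alpha<1/5$ and $a<100/93$. There (\ref{C1})--(\ref{C3}) remain necessary, and they are sufficient if (\ref{C3}) holds with $100/93$ in place of $a$. Theorem~\ref{thcycle} shows that a further condition is needed in part of this corner. Its example can be made underdetermined by appending a zero column to $K$, $A$ and $B$.
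\end{itemize}

\section{Application to magneto-encephalography}

The synthetic problem of \cite[Section 5]{LV} has $49152$ unknowns, $500$ measurements, and one divergence constraint for each of its $24576$ voxels. Hence $\ker K\cap\ker B$ has dimension at least $24076$. For this pair $K,B$ and any $\alpha\ge1/5$, Theorem~\ref{thnec} gives exactly the step sizes that are safe for all penalty matrices below a given norm.

The constrained reconstructions in \cite{LV} use $A=\id$, with either the $\ell_1$-norm or the joint sparsity penalty $\sum_k\max(|x_{k,1}|,|x_{k,2}|)$. Both penalties are polyhedral. By (\ref{auto}) and Theorem~\ref{thconv} with $a=100/93$, both iterations converge linearly for every $\alpha\ge1/5$ under (\ref{C2}) alone. We have not tested numerically which of the admissible parameters converge fastest.

\begin{thebibliography}{99}

\bibitem{BUG} S.~Banert, M.~Upadhyaya and P.~Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

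\bibitem{DY} S.~Dai and M.~Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

\bibitem{HMY} B.~He, F.~Ma and X.~Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. \emph{IMA J. Numer. Anal.}, 40, 2020.

\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem{LY} Z.~Li and M.~Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. \emph{Adv. Comput. Math.}, 47, 2021. arXiv:1711.06785.

\bibitem{LV11} I.~Loris and C.~Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems}, 27, 2011.

\bibitem{LV} I.~Loris and C.~Verhoeven. An iterative algorithm for sparse and constrained recovery with applications to divergence-free current reconstructions in magneto-encephalography. arXiv:1202.3362, 2012.

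\bibitem{OS} R.~P. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. \emph{IEEE Trans. Automat. Control}, 12, 1967.

\bibitem{R} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.}, 14, 1981.

\bibitem{SC} P.~Seiler and J.~Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. \emph{IEEE Control Syst. Lett.}, 5, 2021.

\bibitem{U} M.~Upadhyaya. The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.

\bibitem{WB} J.~C. Willems and R.~W. Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans. Automat. Control}, 13, 1968.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.

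\end{thebibliography}

\end{document}
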